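# What Every Johnson–Lindenstrauss Transform Preserves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson–Lindenstrauss transform (JLT) is a random matrix that preserves any $N$ given squared lengths up to a factor $1\pm\epsilon$, with good probability. The optimal bounds for sketching matrices and infinite sets assume more, namely moment estimates or tail estimates at many scales. We determine what follows from the definition alone.

- Every JLT for 72 points approximates matrix products of any size. Every oblivious subspace embedding gives the stable rank bound for products, relative-error SVD and projection-cost preservation. No moment assumption is needed.
- The worst distortion that a JLT can cause on a set $T$ is $\epsilon\rho^2$, where $\rho$ is the least dilation at which $T$ fits in the *expected convex hull* of $\mathrm{poly}(N)$ random points of the unit ball. For subspace embeddings the corresponding bodies are exactly the ellipsoids of bounded stable rank.
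- Gordon's theorem does not follow from the JLT property. To preserve each set of Gaussian width $\omega$ in $\mathbb R^n$, a general JLT needs $\log N=\Theta(\omega\sqrt n)$ in place of $\omega^2$.

## 1 Introduction

Sarlós [15] showed that the embeddings of Johnson and Lindenstrauss [8] speed up matrix multiplication, $\ell_2$ regression and the singular value decomposition (SVD). His starting point is an abstract guarantee: any $N$ fixed vectors keep their lengths with probability $1-\delta$. At two places, however, he uses more. For a product of $m\times n$ and $n\times p$ matrices his abstract argument takes $N=m+p$, and he removes the resulting factor $\log(m+p)$ by switching to tug-of-war sketches, whose variance is known. His SVD theorem is stated for sign matrices, because its proof needs the same variance bound.

We ask whether these switches are necessary. More generally, *which sets does every JLT preserve?* The difficulty is that the definition allows the distortion to be arbitrarily large when it is not small. There are JLTs for which every realization stretches some vector enormously.

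Our first results show that the switches are not necessary (Theorems 3, 4, 7 and 8). Sarlós checks an approximate product by multiplying it with random vectors. We use this check inside the analysis. If a sketch is bad for a large object, then a few random vectors expose it. These vectors can be drawn before the sketch, so the definition applies to them.

Our central result answers the general question (Theorem 10). A JLT clearly preserves inner products on a polytope with few vertices. We show that it does so on any Minkowski average of such polytopes, however many are averaged. Conversely, any set that does not fit in such an average is distorted by some JLT. The two bounds have the same leading constant and differ only by a polynomial change in $N$, that is, by a constant factor in the target dimension. Theorem 11 gives the answer for subspace embeddings.

Lastly we compare the answer with the Gaussian width (Theorem 15). There is a set of unit vectors in $\mathbb R^n$ that is preserved by a Gaussian matrix with $O(\epsilon^{-2})$ rows, although a JLT for $\exp(\Omega(\epsilon\sqrt n))$ points always maps one of its elements to zero.

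Section 2 treats matrix products, and Section 3 applies them to regression and the SVD. Section 4 proves the two characterizations, and Section 5 contains the comparison with the Gaussian width.

### 1.1 Comparison with previous results

Clarkson and Woodruff [1] analyzed products for sign matrices through moments. Kane and Nelson [9] isolated the sufficient condition $\mathbf E\,|\|Sx\|^2-1|^\ell\le\epsilon^\ell\delta$ for all unit $x$ and some $\ell\ge2$. Cohen, Nelson and Woodruff [3] proved the stable rank bound in the spectral norm from an analogous moment condition for subspaces. Moment conditions also underlie the proofs of projection-cost preservation for oblivious sketches [2, 12].

By Markov's inequality these conditions imply our hypotheses. The converse fails, even after an exceptional event is discarded (Claim 5). Thus Sections 2 and 3 reach the same conclusions, up to constants, for a strictly larger class of sketches. They do not reduce the size of the classical sketches. In a related direction, Townsend and Wang [16] show that one-sided embeddings do not suffice for relative error. They recover it by assuming injectivity on the leading singular space together with each tail direction, for all tail directions simultaneously.

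Gordon [6] proved that a Gaussian matrix with $O(\omega^2/\epsilon^2)$ rows preserves a set of unit vectors of Gaussian width $\omega$. The extensions by Klartag and Mendelson [10] and by Oymak, Recht and Soltanolkotabi [13] use chaining and need control at many scales. Theorem 15 gives the exact price of having only one scale. We know of no earlier characterization of the sets preserved by all JLTs or by all subspace embeddings.

Several of our tools are classical. Testing a product with random vectors is due to Freivalds [4], and its approximate form is Lemma 8 of [15]. Random signs are used in a similar way for operators that are bounded only in probability [11]. Our minimax argument follows Pietsch's domination theorem [14], and the parameter $\tau$ of Theorem 11 is a 2-summing norm. Expected convex hulls were studied by Vitale [18]. Convex hulls are used for unbiased quantization in [5].

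### 1.2 Preliminaries

**Notation.** We write $\|x\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\hat x=x/\|x\|$, with $\hat0=0$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. The best rank-$k$ approximation of $A$ is $A_k$, and the best one with rows in the row space of $B$ is $\Pi_{B,k}(A)$. Sets $T\subset\mathbb R^n$ are nonempty and bounded. For a standard Gaussian vector $g$ put
$$h_T(w)=\sup_{x\in T}|\langle x,w\rangle|,\qquad \omega(T)=\mathbf E\,h_T(g),\qquad \mathrm{rad}(T)=\sup_{x\in T}\|x\|.$$

**Embeddings.** Fix $0<\epsilon,\delta<1$. For a matrix $S$ with $n$ columns let $\Delta=S^TS-I$. We say that $S$ *preserves* a set if $|x^T\Delta x|\le\epsilon\|x\|^2$ for every $x$ in it. The *distortion* of $T$ is $\mathrm{dist}_S(T)=\sup_{x\in T}|x^T\Delta x|$.

**Definition 1** *A random matrix $S$ is a $JLT(\epsilon,\delta,N)$ if it preserves each fixed set of at most $N$ vectors with probability at least $1-\delta$. It is an oblivious subspace embedding, or $OSE(\epsilon,\delta,k)$, if it preserves each fixed subspace of dimension at most $k$ with probability at least $1-\delta$.*

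The first notion is that of [15], with its parameters fixed. A $JLT(\epsilon,\delta,1)$ is a $JLT(\epsilon,N\delta,N)$, and every $OSE(\epsilon,\delta,k)$ is a $JLT(\epsilon,\delta,1)$. By the usual $1/4$-net argument [17], a $JLT(\epsilon,\delta,9^k)$ is an $OSE(2\epsilon,\delta,k)$. Hence our results on OSEs also apply to JLTs. If $S$ preserves the two vectors $\hat x\pm\hat y$, polarization gives
$$|x^T\Delta y|\le\epsilon\|x\|\|y\|.\tag{1}$$

**Random vectors.** For a vector $h$ of independent uniform signs and any matrix $M$ we have [15, Lemma 8]
$$\mathbf E\|Mh\|^2=\|M\|_F^2,\qquad \mathbf E\|Mh\|^4\le3\|M\|_F^4.\tag{2}$$
We also use the following standard facts (see [7, Proposition 10.1] and [17]).

- If $G$ is a standard Gaussian matrix with $k$ columns, then $\mathbf E\|AG\|_2\le\|A\|_F+\sqrt k\|A\|_2$.
- For $K$ independent standard Gaussian vectors, $\mathbf E\max_i\|Ag_i\|\le\|A\|_F+\sqrt{2\ln K}\,\|A\|_2$. For $K$ independent standard Gaussian scalars, $\gamma_K:=\mathbf E\max_i|g_i|=\Theta(\sqrt{\ln 2K})$.
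- (Sudakov) Every set $T$ contains a $\theta$-net of size $\exp(O(\omega(T)^2/\theta^2))$.

**Tests.** A *test* is a random set of vectors that is independent of $S$. Its *rejection rate* $\beta=\beta(S)$ is the probability, given $S$, that $S$ does not preserve it.

**Lemma 2** *Let $\ell$ be a positive integer.*

- *If the test has at most $a$ vectors and $S$ is a $JLT(\epsilon,\delta,N)$ with $N\ge a\ell$, then $\Pr(\beta\le1/\ell)\ge1-2\delta$.*
- *If the test is a subspace of dimension at most $k$ and $S$ is an $OSE(\epsilon,\delta,k)$, then $\Pr(\beta\le1/\ell)\ge1-\ell\delta$.*

PROOF: Apply the definition of a JLT to the union of $\ell$ independent copies of the test. This gives
$$\delta\ge\mathbf E\big(1-(1-\beta)^\ell\big)\ge(1-e^{-1})\Pr(\beta>1/\ell).$$
In the second case $\mathbf E\beta\le\delta$, and Markov's inequality applies. $\square$

## 2 Matrix multiplication

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times p}$. The error of the sketched product is $M=AS^TSB-AB=A\Delta B$. We first show that the number of points need not depend on $m$ or $p$.

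**Theorem 3** *If $S$ is a $JLT(\epsilon,\delta,72)$, then with probability at least $1-2\delta$*
$$\|AS^TSB-AB\|_F\le\sqrt2\,\epsilon\|A\|_F\|B\|_F.$$

PROOF: Let $g,h$ be independent sign vectors, and put $x=A^Tg$ and $y=Bh$. Use the test $\{\hat x+\hat y,\hat x-\hat y\}$. By Lemma 2, $\beta\le1/36$ with probability at least $1-2\delta$. Fix such an $S$.

Let $F=g^TMh=x^T\Delta y$. Two applications of (2) give $\mathbf EF^2=\|M\|_F^2$ and $\mathbf EF^4\le9\|M\|_F^4$. We use (1) where the test is preserved, and the Cauchy–Schwarz inequality elsewhere:
$$\|M\|_F^2\le\epsilon^2\,\mathbf E\|x\|^2\|y\|^2+\sqrt{\beta\,\mathbf EF^4}\le\epsilon^2\|A\|_F^2\|B\|_F^2+\tfrac12\|M\|_F^2.\qquad\square$$

A larger test controls the spectral norm.

**Theorem 4** *If $S$ is an $OSE(\epsilon,\delta,2k)$, then with probability at least $1-16\delta$*
$$\|AS^TSB-AB\|_2\le96\,\epsilon\left(\|A\|_2+\frac{\|A\|_F}{\sqrt k}\right)\left(\|B\|_2+\frac{\|B\|_F}{\sqrt k}\right).$$

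PROOF: Let $G\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{p\times k}$ be independent standard Gaussian matrices. The test is the span of the columns of $A^TG$ and $BH$. By Lemma 2 we may fix an $S$ with $\beta\le1/16$. Whenever the test is preserved, (1) gives
$$\|G^TMH\|_2\le\epsilon\|A^TG\|_2\|BH\|_2.\tag{3}$$
By independence and Markov's inequality, except with probability $1/32$,
$$\|A^TG\|_2\|BH\|_2\le32\,(\|A\|_F+\sqrt k\|A\|_2)(\|B\|_F+\sqrt k\|B\|_2).\tag{4}$$

Split off the top singular pair as $M=\|M\|_2uv^T+M'$, where $u^TM'=0$ and $M'v=0$. Then $G^TMH=\|M\|_2\,gh^T+Z$, where $g=G^Tu$, $h=H^Tv$ and $Z=G^TM'H$ are independent. Moreover $Z$ and $-Z$ have the same law. The median of a $\chi^2_k$ variable is at least $k-2/3\ge k/3$. So with probability at least $1/8$ we have $\|g\|^2\ge k/3$, $\|h\|^2\ge k/3$ and $g^TZh\ge0$. In that case
$$\|G^TMH\|_2\ge k\|M\|_2/3.\tag{5}$$
As $1/8>1/16+1/32$, some pair $G,H$ satisfies (3), (4) and (5) together. $\square$

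One might hope to deduce Theorem 3 from [9] by discarding a small set of bad matrices. This is impossible. For a random vector $W$ define the *spiked map*
$$S_Wx=\big(x,\sqrt\epsilon\,\langle W,x\rangle\big)\in\mathbb R^{n+1}.$$
It has $\Delta=\epsilon WW^T$. It preserves a unit vector $y$ exactly when $|\langle W,y\rangle|\le1$, and its distortion on $T$ is $\epsilon\,h_T(W)^2$.

**Claim 5** *For all $\epsilon,\delta,N,n$ there is a $JLT(\epsilon,\delta,N)$ on $\mathbb R^n$ such that, for every event $\mathcal G$ of probability at least $1/2$ and every $\ell>1$,*
$$\max_{\|x\|=1}\mathbf E\big(|x^T\Delta x|^\ell\,\mathbf 1_{\mathcal G}\big)\ge\tfrac12(\epsilon\delta/N)^\ell\, n^{\ell-1}.$$

PROOF: Take $S_W$ with $W=\sqrt{\delta n/N}\,e_i$ for a uniform index $i$. For a unit vector $y$ we have $\mathbf E\langle W,y\rangle^2=\delta/N$, so $S_W$ is a JLT by Markov's inequality and a union bound. Some $j$ satisfies $\Pr(\mathcal G\cap\{i=j\})\ge1/(2n)$. Take $x=e_j$. $\square$

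## 3 The $\ell_2$ regression and relative-error SVD

In this section we show that one extra dimension in a subspace embedding controls an entire residual matrix, whatever its rank.

**Lemma 6** *Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, let $R\in\mathbb R^{n\times p}$, and let $S$ be an $OSE(\epsilon,\delta,k+1)$. With probability at least $1-12\delta$, the matrix $S$ preserves the column space of $U$ and $\|U^T\Delta R\|_F\le\sqrt2\,\epsilon\|R\|_F$.*

PROOF: The test is the span of the columns of $U$ and of $Rh$, for a sign vector $h$. Fix an $S$ with $\beta\le1/12$. Since $\beta<1$, the column space of $U$ is preserved. Let $M=U^T\Delta R$. If the test is preserved, then $\|Mh\|\le\epsilon\|Rh\|$ by (1). As in Theorem 3, (2) gives
$$\|M\|_F^2\le\epsilon^2\|R\|_F^2+\sqrt{3\beta}\,\|M\|_F^2\le\epsilon^2\|R\|_F^2+\tfrac12\|M\|_F^2.\qquad\square$$

**Theorem 7** *Let $S$ be an $OSE(\epsilon,\delta,k+1)$ with $\epsilon\le1/2$, and let $A,B$ have $n$ rows. Each of the following holds with probability at least $1-12\delta$.*

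- *If $\mathrm{rank}(A)\le k$, then $\|A(SA)^+SB-B\|_F^2\le(1+8\epsilon^2)\min_X\|AX-B\|_F^2$.*
- *For arbitrary $A$, $\|A-\Pi_{SA,k}(A)\|_F^2\le(1+8\epsilon^2)\|A-A_k\|_F^2$.*

PROOF: We follow the reduction in [15]. Let $U$ be an orthonormal basis of the column space of $A$, and let $R=B-UU^TB$. On the event of Lemma 6 the matrix $SU$ has full column rank. Since $U^TR=0$, the normal equations give
$$A(SA)^+SB-B=U(U^TS^TSU)^{-1}U^T\Delta R-R.$$
The two terms are orthogonal. The first has squared norm at most $2\epsilon^2(1-\epsilon)^{-2}\|R\|_F^2\le8\epsilon^2\|R\|_F^2$, which proves the first claim.

For the second claim, apply the first to the pair $(A_k,A)$. The matrix $A_k(SA_k)^+SA$ has rank at most $k$, and its rows lie in the row space of $SA$. $\square$

Use Theorem 7 with distortion of order $\sqrt\epsilon$ and a small constant $\delta$. It shows that any family of JLTs with the optimal number of rows achieves the error bound of [15, Theorem 14] with $O(k/\epsilon)$ rows.

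The same tools give projection-cost preservation, which covers constrained problems such as $k$-means. The decomposition in the proof is that of [2, 12].

**Theorem 8** *Let $A\in\mathbb R^{m\times n}$ and let $S$ be an $OSE(\epsilon,\delta,2k+1)$. With probability $1-O(\delta)$, all orthogonal projections $P$ of rank $k$ satisfy*
$$\|(I-P)AS^T\|_F^2=(1\pm O(\epsilon))\,\|(I-P)A\|_F^2.$$

PROOF: Let $V$ hold the top $2k$ right singular vectors of $A$, or all of them if there are fewer. Put $R=A-AVV^T$, $t=\|A-A_k\|_F$ and $M=R\Delta R^T$. Then $\|R\|_F\le t$ and $\|R\|_2\le t/\sqrt k$. By Lemma 6 and Theorems 3 and 4, with probability $1-O(\delta)$,
$$\|V^T\Delta V\|_2\le\epsilon,\quad\|V^T\Delta R^T\|_F\le\sqrt2\epsilon t,\quad\|M\|_F\le\sqrt2\epsilon t^2,\quad\|M\|_2\le384\,\epsilon t^2/k.$$
By Lemma 2 we may also assume that the test $\mathrm{span}(R^Th)$ has $\beta\le1/36$. We have $\mathbf E\,h^TMh=\mathrm{tr}M$ and $\mathbf E(h^TMh)^2\le(\mathrm{tr}M)^2+2\|M\|_F^2$. Splitting the expectation as before gives
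$$|\mathrm{tr}M|\le\epsilon t^2+\tfrac16\big(|\mathrm{tr}M|+2\epsilon t^2\big),$$
so $|\mathrm{tr}M|\le2\epsilon t^2$.

With $X=(I-P)AV$, the difference of the two costs is
$$\mathrm{tr}(XV^T\Delta VX^T)+2\,\mathrm{tr}(XV^T\Delta R^T)+\mathrm{tr}M-\mathrm{tr}(PM).$$
Both $\|X\|_F$ and $t$ are at most $\|(I-P)A\|_F$, and $|\mathrm{tr}(PM)|\le k\|M\|_2$. So each term is $O(\epsilon)\|(I-P)A\|_F^2$. $\square$

## 4 The sets preserved by every embedding

We now turn to arbitrary sets. The expectation of the random polytope $\mathrm{conv}\{\pm y_1,\dots,\pm y_K\}$ is the convex set with support function $w\mapsto\mathbf E\max_i|\langle y_i,w\rangle|$. The first parameter below measures how far such a set must be dilated to contain $T$.

**Definition 9** *Let $\rho_K(T)$ be the infimum of the $\rho>0$ for which there are random vectors $y_1,\dots,y_K\in\mathbb B$, possibly dependent, with*
$$h_T(w)\le\rho\,\mathbf E\max_{i\le K}|\langle y_i,w\rangle|\qquad\text{for all }w\in\mathbb R^n.\tag{6}$$
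*Let $\tau(T)$ be the minimum of $\|A\|_F$ over the $n\times n$ matrices with $T\subset A\mathbb B$.*

**Theorem 10** *Let $0<\eta\le1$ and $T,T'\subset\mathbb R^n$.*

- *If $N\ge72K^4/\eta^2$, then every $JLT(\epsilon,\delta,N)$ satisfies, with probability at least $1-4\delta$,*
$$\sup_{x\in T,\,x'\in T'}|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le(1+\eta)\,\epsilon\,\rho_K(T)\rho_K(T').\tag{7}$$
*For $T'=T$ this gives $\mathrm{dist}_S(T)\le(1+\eta)\,\epsilon\,\rho_K(T)^2$.*
- *If $K\ge(N/\delta)\ln(4/\eta)$, then some $JLT(\epsilon,\delta,N)$ always satisfies*
$$\mathrm{dist}_S(T)\ge(1-\eta)\,\epsilon\,\rho_K(T)^2.\tag{8}$$

For subspace embeddings and constant $\delta$, Theorem 4 already accounts for all preserved sets.

**Theorem 11** *Every $OSE(\epsilon,\delta,2k)$ satisfies, with probability at least $1-16\delta$,*
$$\mathrm{dist}_S(T)\le192\,\epsilon\big(\mathrm{rad}(T)+\tau(T)/\sqrt k\big)^2.$$
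*Some $OSE(\epsilon,\delta,2k)$ always satisfies $\mathrm{dist}_S(T)\ge\epsilon\max\{\mathrm{rad}(T)^2,\ \delta\,\tau(T)^2/(4k)\}$.*

Both lower bounds use spiked maps. We find the spike with the following form of the minimax theorem.

**Lemma 12** *For each $w$ in a set $\mathcal W$, let $\phi(\cdot,w)$ be bounded and upper semicontinuous on the unit sphere. Suppose that for every probability measure $\mu$ on the sphere some $w\in\mathcal W$ has $\int\phi(y,w)\,d\mu(y)<p$. Then there is a finitely supported random $W\in\mathcal W$ with $\mathbf E\,\phi(y,W)\le p$ for every unit vector $y$.*

PROOF: The sets $\{\mu:\int\phi(y,w)\,d\mu<p\}$ are weakly open and cover the compact space of probability measures. Let $w_1,\dots,w_l$ give a finite subcover. The convex set of vectors $(\int\phi(y,w_j)\,d\mu)_{j\le l}$ is then disjoint from $[p,\infty)^l$. A separating hyperplane yields weights $\lambda_j\ge0$ of sum 1 such that $\sum_j\lambda_j\int\phi(y,w_j)\,d\mu\le p$ for all $\mu$. Let $W=w_j$ with probability $\lambda_j$, and take $\mu$ to be a point mass. $\square$

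PROOF:[Theorem 10, inequality (7)] Take $\rho>\rho_K(T)$ and $\rho'>\rho_K(T')$. Let $(y_i)$ and $(z_j)$ satisfy (6) for $(T,\rho)$ and $(T',\rho')$, and draw them independently of each other and of $S$. In this proof all expectations are taken with $S$ fixed. Put $F=\max_{i,j}|y_i^T\Delta z_j|$. For $x\in T$ and $x'\in T'$, two applications of (6) give
$$|x^T\Delta x'|\le\rho\,\mathbf E\max_i|\langle x',\Delta y_i\rangle|\le\rho\rho'\,\mathbf EF.\tag{9}$$

Use the test formed by the $2K^2$ vectors $\hat y_i\pm\hat z_j$. When it is preserved, $F\le\epsilon$ by (1). Since $\lfloor N/(2K^2)\rfloor\ge2K^2/\eta^2$, Lemma 2 gives $\beta\le\eta^2/(2K^2)$ with probability at least $1-2\delta$.

The definition of a JLT gives no bound on $F$ when the test is rejected. Here we use the matrix product theorem. The matrices $Y=\sum_i\mathbf E\,y_iy_i^T$ and $Z=\sum_j\mathbf E\,z_jz_j^T$ are deterministic and have trace at most $K$. By Theorem 3, with probability at least $1-2\delta$,
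$$\mathbf EF^2\le\sum_{i,j}\mathbf E(y_i^T\Delta z_j)^2=\|Y^{1/2}\Delta Z^{1/2}\|_F^2\le2\epsilon^2K^2.$$
If both events occur, then $\mathbf EF\le\epsilon+\sqrt{\beta\,\mathbf EF^2}\le(1+\eta)\epsilon$.

By (9), the supremum in (7) is therefore at most $(1+\eta)\epsilon\rho\rho'$ with probability at least $1-4\delta$. Let $\rho$ and $\rho'$ decrease to their infima.

[Inequality (8)] We may assume $\rho_K(T)>0$. Put $a=1-\eta/4$ and $\rho=a\rho_K(T)$, and let $\mathcal W=\{w:h_T(w)=a\rho\}$.

Given a probability measure $\mu$ on the sphere, draw $y_1,\dots,y_K$ independently from it. As $\rho<\rho_K(T)$, inequality (6) fails for some $w$. This $w$ has $h_T(w)>0$, so we may scale it into $\mathcal W$. Then $\mathbf E\max_i|\langle y_i,w\rangle|<a$. Writing $p=\mu\{y:|\langle y,w\rangle|\ge1\}$, we obtain
$$1-e^{-pK}\le1-(1-p)^K\le\mathbf E\max_i|\langle y_i,w\rangle|<1-\eta/4.$$
Hence $p<\ln(4/\eta)/K\le\delta/N$.

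Apply Lemma 12 to the indicator of the closed condition $|\langle y,w\rangle|\ge1$. It gives a random $W\in\mathcal W$ with $\Pr(|\langle y,W\rangle|\ge1)\le\delta/N$ for every unit vector $y$. By a union bound $S_W$ is a $JLT(\epsilon,\delta,N)$. Its distortion on $T$ is always $\epsilon a^4\rho_K(T)^2$, and $a^4\ge1-\eta$. $\square$

PROOF:[Theorem 11] Write $R=\mathrm{rad}(T)$ and $\tau=\tau(T)$, and assume $R>0$. Let an optimal ellipsoid have semiaxes $a_i$. In its principal coordinates every $x\in T$ satisfies $\sum_ix_i^2/\min(a_i,R)^2\le2$, where coordinates with $a_i=0$ vanish and are omitted. Thus $T\subset A\mathbb B$ for a matrix with $\|A\|_2\le\sqrt2R$ and $\|A\|_F\le\sqrt2\tau$. As $\mathrm{dist}_S(T)\le\|A^T\Delta A\|_2$, Theorem 4 gives the upper bound.

The map $\sqrt{1+\epsilon}\,I$ has distortion $\epsilon R^2$. For the other term let $\mathcal W=\{w:h_T(w)=\tau/\sqrt2\}$. Given a probability measure $\mu$ on the sphere, the matrix $Q=\int yy^Td\mu$ has trace 1. Therefore $T\not\subset(\tau/\sqrt2)Q^{1/2}\mathbb B$, and separation yields $w\in\mathcal W$ with $w^TQw<1$.

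Lemma 12 with $\phi(y,w)=\langle y,w\rangle^2$ now gives a random $W_0\in\mathcal W$ with $\mathbf E\,W_0W_0^T\preceq I$. Put $W=\sqrt{\delta/(2k)}\,W_0$. The projection of $W$ on any fixed subspace of dimension at most $2k$ has expected squared length at most $\delta$. By Markov's inequality $S_W$ is an $OSE(\epsilon,\delta,2k)$. Its distortion on $T$ is $\epsilon\delta\tau^2/(4k)$. $\square$

**Remark.** The lower bounds are not caused by the large number of rows of $S_W$. Compose it with an independent Gaussian $JLT(\epsilon,\delta,N)$. The result is a $JLT(3\epsilon,2\delta,N)$ with $O(\epsilon^{-2}\log(2N/\delta))$ rows. If $S_W$ increases $\|x\|^2$ by $d$, then with probability at least $1-\delta$ the composition increases it by at least $(1-\epsilon)d-\epsilon\|x\|^2$. The same applies to OSEs.

For sets of unit vectors, Theorem 10 can be summarized by one number. Let $s(T)=\min\{\ln K:K\ge2,\ \rho_K(T)\le2\}$.

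**Corollary 13** *Let $T$ consist of unit vectors. If $\ln N\ge4s(T)+8$, then every $JLT(\epsilon,\delta,N)$ has $\mathrm{dist}_S(T)\le5\epsilon$ with probability at least $1-4\delta$. Conversely, let $D\ge1$. If every $JLT(\epsilon,\delta,N)$ has $\mathrm{dist}_S(T)\le D\epsilon$ with positive probability, then $s(T)=O(D\ln(2N/\delta))$.*

The proof is in Appendix A. It also identifies $s(T)$, up to constants, with the number of bits needed to quantize $T$ without bias and with outputs of bounded norm.

## 5 Comparison with the Gaussian width

Averaging (6) over a Gaussian $w$ gives $\omega(T)\le\rho_K(T)\sqrt{2\ln2K}$. Gordon's theorem would extend to all JLTs if this could be reversed, up to constants and an additive $\mathrm{rad}(T)$. The next lemma shows that it can be reversed for ellipsoids.

**Lemma 14** *For all $K\ge1$ the following hold.*

- *If $|T|\le K$, then $\rho_K(T)\le\mathrm{rad}(T)$.*
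- *$\rho_K(T+T')\le\rho_K(T)+\rho_K(T')$.*
- *$\rho_K(A\mathbb B)=O\big(\|A\|_2+\|A\|_F/\sqrt{\ln2K}\big)$.*

PROOF: For the first claim use the points of $T$ divided by $\mathrm{rad}(T)$. For the second, take families satisfying (6) for $(T,\rho)$ and $(T',\rho')$, and choose between them with probabilities proportional to $\rho$ and $\rho'$.

For the third let $A\ne0$, let $g_1,\dots,g_K$ be independent standard Gaussian vectors, and put $L=\max_i\|Ag_i\|$ and $y_i=Ag_i/L$. Change the probability measure by the density $L/\mathbf EL$. Under the new measure, $\max_i|\langle y_i,w\rangle|$ has expectation $\gamma_K\|A^Tw\|/\mathbf EL$. Hence $\rho_K(A\mathbb B)\le\mathbf EL/\gamma_K$, and the facts in Section 1.2 finish the proof. $\square$

For general sets the ambient dimension enters polynomially.

**Theorem 15** *Let $\omega\ge1$.*

- *Let $T\subset\mathbb B\subset\mathbb R^n$ have $\omega(T)\le\omega$, and let $N\ge\max\{1152,e^{\omega^2}\}$. Every $JLT(\epsilon,\delta,N)$ satisfies, with probability at least $1-4\delta$,*
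$$\mathrm{dist}_S(T)=O\left(\epsilon\left(1+\frac{\omega^2n}{\ln^2N}\right)\right).$$
- *Suppose $q=\ln(4N/\delta)\ge\max\{\omega^2,\ln n\}$. There are a set $T$ of unit vectors in $\mathbb R^{n+1}$ with $\omega(T)=O(\omega)$ and a $JLT(\epsilon,\delta,N)$ that always satisfies*
$$\mathrm{dist}_S(T)\ge\frac{\epsilon\,\omega^2n}{6q^2}.$$
*If moreover $q\le\epsilon\omega\sqrt n/8$, then some $JLT(\epsilon,\delta,N)$ always has a point of $T$ in its kernel.*

PROOF:[Upper bound] Put $K=\lfloor(N/72)^{1/4}\rfloor\ge2$, so that $\ln K=\Theta(\ln N)$. By Sudakov's inequality $T\subset T_0+\theta\mathbb B$, where $T_0\subset T$, $|T_0|\le K$ and $\theta=O(\omega/\sqrt{\ln K})=O(1)$. Lemma 14 gives
$$\rho_K(T)\le1+O\big(\theta+\theta\sqrt{n/\ln K}\big)=O\big(1+\omega\sqrt n/\ln N\big).$$
Now apply (7) with $\eta=1$.

[Lower bound] Let $J=\lceil2e^qn\ln(3\sqrt n)\rceil$. We first find unit vectors $u_1,\dots,u_J\in\mathbb R^n$ such that
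$$\big|\{i:|\langle u_i,y\rangle|>\sqrt{6q/n}\}\big|\le J\delta/N\qquad\text{for every }y\in\mathbb B.\tag{10}$$
It suffices to treat unit vectors $y$. Draw the $u_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For a fixed unit $y$, Hoeffding's inequality gives $\Pr(|\langle u_i,y\rangle|>\sqrt{2q/n})\le p:=2e^{-q}$. By the Chernoff bound, the probability that more than $2pJ=J\delta/N$ indices exceed this threshold is at most $e^{-pJ/3}<(3\sqrt n)^{-n}$.

The sphere has an $n^{-1/2}$-net of at most $(3\sqrt n)^n$ points, so some choice of the $u_i$ works for the whole net. Passing from the net to the sphere adds at most $n^{-1/2}$ to the threshold. Since $\sqrt{2q}+1\le\sqrt{6q}$, we obtain (10).

Let $e_0$ be a unit vector orthogonal to $\mathbb R^n$, and put $\theta=\omega/\sqrt q\le1$. Define
$$x_i=\sqrt{1-\theta^2}\,e_0+\theta u_i,\qquad T=\{x_1,\dots,x_J\}.$$
As $\ln2J=O(q)$, we have $\omega(T)\le1+\theta\sqrt{2\ln2J}=O(\omega)$. Choose $i$ uniformly and let $W=\sqrt{n/(6q)}\,u_i$. By (10) the map $S_W$ is a $JLT(\epsilon,\delta,N)$. It increases $\|x_i\|^2$ by $\epsilon\theta^2n/(6q)=\epsilon\omega^2n/(6q^2)$.

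For the last claim use instead $Sy=y-\theta^{-1}\langle u_i,y\rangle x_i$, again with uniform $i$. Then $Sx_i=0$. For a unit vector $y$, (10) shows that except with probability $\delta/N$,
$$\|Sy-y\|\le\frac{\sqrt6\,q}{\omega\sqrt n}\le\frac\epsilon3.$$
In that case $S$ preserves $y$. A union bound completes the proof. $\square$

For constant $\delta$ and $N\ge\max\{n,e^{\omega^2}\}$ the two bounds match, since $\sqrt{1+\epsilon}\,I$ accounts for the additive $\epsilon$. Thus distortion $O(\epsilon)$ on each set of width $\omega$ is guaranteed precisely when $\ln N=\Omega(\omega\sqrt n)$. Composition with a Gaussian matrix keeps the kernel, so the last example can also be given the optimal number of rows.

## 6 Conclusion

The bare embedding guarantee suffices for matrix products, regression and the SVD, but not for Gordon's theorem. Two questions remain. What is the best exponent of $K$ in the first part of Theorem 10? And can $s(T)$ be approximated efficiently for a finite set $T$, as $\tau(T)$ can by semidefinite programming?

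## Appendix

### A Unbiased quantization and the proof of Corollary 13

We first restate (6) in terms of quantization. Suppose that it holds, and fix $x\in T$. Consider the image of the map $w\mapsto(\langle y_i,w\rangle)_{i\le K}$ in $L^1(\ell_\infty^K)$. By (6), $\langle x,w\rangle$ defines a functional of norm at most $\rho$ on this image. The Hahn–Banach theorem gives random coefficients $a_i$ with $\sum_i|a_i|\le1$ almost surely and $x=\rho\,\mathbf E\sum_ia_iy_i$.

Let $X=\rho\,\mathrm{sign}(a_i)y_i$ with conditional probability $|a_i|$, and let $X=0$ otherwise. Then $\mathbf EX=x$, and $X$ lies in the codebook $\{0,\pm\rho y_1,\dots,\pm\rho y_K\}$, whose law does not depend on $x$. Conversely, the existence of such an $X$ for each $x\in T$ clearly implies (6). So (6) says that, with shared randomness, $T$ has an unbiased quantizer with $2K+1$ codewords of this form and of norm at most $\rho$.

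Averaging shows that the constant 2 in the definition of $s(T)$ is immaterial.

**Lemma 16** *If $T$ consists of unit vectors and $\rho>\rho_K(T)$, then $s(T)=O(\rho^2\ln(2K+1))$.*

PROOF: Note that $\rho\ge1$. Put $l=\lceil\rho^2\rceil$ and $L=(2K+1)^l$. For $x\in T$ let $V$ be the average of $l$ independent copies of $X$, with independent codebooks. Then
$$\mathbf EV=x,\qquad\|V\|\le\rho,\qquad\mathbf E\|V\|^2\le1+\rho^2/l\le2.$$
The vector $V$ belongs to a random list of $L$ words whose law does not depend on $x$. Let $\mu$ be the law of $\hat c$ for a uniformly chosen word $c$ of this list.

Fix $w$ and put $p(t)=\mu\{y:|\langle y,w\rangle|>t\}$. A union bound over the list gives $\Pr(|\langle\hat V,w\rangle|>t)\le Lp(t)$. Therefore
$$|\langle x,w\rangle|\le\int_0^\infty\mathbf E\Big(\|V\|\,\mathbf 1\{|\langle\hat V,w\rangle|>t\}\Big)\,dt\le\int_0^\infty\min\{\sqrt2,\rho Lp(t)\}\,dt.$$
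For $K'=\lceil2\rho L\rceil$ independent samples $z_i$ from $\mu$ we have
$$\mathbf E\max_i|\langle z_i,w\rangle|\ge\int_0^\infty\big(1-e^{-K'p(t)}\big)\,dt\ge(1-e^{-2})\int_0^\infty\min\{1,\rho Lp(t)\}\,dt.$$
Thus $\rho_{K'}(T)\le\sqrt2/(1-e^{-2})<2$, and $s(T)\le\ln K'$. $\square$

PROOF:[Corollary 13] The first claim is (7) with $\eta=1/4$ and $K=e^{s(T)}$, since $72\cdot16\le e^8$. For the converse, apply (8) with $\eta=1/2$ and $K=\lceil(N/\delta)\ln8\rceil$. It gives $\rho_K(T)^2\le2D$. Lemma 16 with $\rho^2=3D$ completes the proof. $\square$
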